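\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\ba}{\mathbf{a}}

\title{Hitting an infinitesimal target at a set time with a limited number of changes in the diffusion rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bessel process of dimension $n>0$, with diffusion rate chosen adaptively in $[r_1,r_2]$, aims to be within $\epsilon$ of the origin at a set time. The strategy known to give the best power of $\epsilon$ uses only the two extreme rates and can switch between them infinitely often. I ask what can be achieved with at most $k$ switches. For fixed $k\geq 1$ the optimal probability is asymptotic to an explicit multiple of $\epsilon^n[\log\frac1\epsilon\,(\log\log\frac1\epsilon)^{n/2}]^{\gamma_k}$, where $\gamma_k$ is attained by raising the rate in geometric progressions. If $r_2/r_1>9$ and $k$ is a small multiple of $\log\frac1\epsilon$, then using only the extreme rates loses a power of $\epsilon$. For large multiples the extreme rates give the optimal exponent, and I find a formula for it. Order $(\log\frac1\epsilon)^{3/2}$ switches are necessary and sufficient to come within a constant factor of the unrestricted optimum.
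\end{abstract}

\section{Introduction}

Fix $n,T>0$, $y\geq0$ and $0<r_1<r_2$, and put $\nu:=\frac n2$ and $V:=\sqrt{r_2/r_1}$. A \emph{strategy} is a progressively measurable process $D_t\in[r_1,r_2]$, on a filtered space carrying a Brownian motion $\mathbf B$, together with a continuous adapted process $\mathbf x_t\geq 0$ such that
\begin{equation}\label{SDE}
d\mathbf x_t^2=nD_t\,dt+2\sqrt{D_t}\,\mathbf x_t\,d\mathbf B_t,\qquad \mathbf x_0=y,\quad t\in[0,T].
\end{equation}
For integer $n$, this describes the norm of an $n$-dimensional Brownian motion run at rate $D_t$. The goal is to maximize $\PP[\mathbf x_T\leq\epsilon]$ for small $\epsilon$.

A constant rate gives a probability of order $\epsilon^n$. For $n<2$, Clark~\cite{Clark} determined the best exponent $n-\eta(n,V)<n$ among scale-invariant feedback strategies. His optimizer is \emph{extremal}, meaning that it only uses $r_1$ and $r_2$. It is slow inside a space-time parabola and fast outside. Once the process touches the parabola, the rate changes infinitely often. How much of the improvement survives if the number of changes is limited, and are the extreme rates still the right ones to use?

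Let $\cP_k(\epsilon)$ be the supremum of $\PP[\mathbf x_T\leq\epsilon]$ over strategies for which $D$ is almost surely a right-continuous step function with at most $k$ jumps, called \emph{switches}. The initial rate is free, and the strategy may depend on $\epsilon$. Let $\cP^{\rm ex}_k(\epsilon)$ be the same supremum restricted to extremal strategies, and let $\cP_\infty(\epsilon)$ be the supremum over all strategies. The results are stated in terms of
\[
S:=\log\Big(1+\frac{T}{\epsilon^2}\Big)\qquad\text{and}\qquad \Lambda(x):=\frac{x(\log x)^{\nu}}{\Gamma(\nu)}.
\]

A \emph{schedule} with $k$ steps is a sequence $\ba=(a_0,\dots,a_k)$ in $[r_1,r_2]$. Define
\begin{equation}\label{Sched}
p_i:=\Big(1-\frac{a_{i-1}}{a_i}\Big)_+,\qquad \gamma(\ba):=\sum_{i=1}^kp_i,\qquad
K(\ba):=\prod_{i:\,p_i>0}(1-p_i)^{1-p_i}\Big(\frac{p_i}{p_i+\dots+p_k}\Big)^{p_i}.
\end{equation}
Let $\gamma_k$ be the maximum of $\gamma(\ba)$, and let $K_k$ be the largest value of $K(\ba)$ among the maximizers. Lemma~\ref{LemRamp} shows that each maximizer is a concatenation of \emph{ramps} $(r_1,r_1V^{2/j},r_1V^{4/j},\dots,r_2)$, and that
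\begin{equation}\label{Gamma}
\gamma_k=\max\Big\{\sum_{l=1}^m g(j_l)\ :\ m,j_l\geq1,\ \sum_{l=1}^m(j_l+1)=k+1\Big\},\qquad g(j):=j\big(1-V^{-2/j}\big).
\end{equation}

\begin{theorem}\label{ThmSmall}
\begin{enumerate}
\item For each fixed $k\geq1$, as $\epsilon\searrow0$,
\[
\cP_k(\epsilon)\sim K_k\,\frac{e^{-y^2/(2r_1T)}}{\Gamma(\nu+1)}\Big(\frac{\epsilon^2}{2r_2T}\Big)^{\nu}\Lambda(S)^{\gamma_k}.
\]
\item Uniformly over $1\leq k\leq S/2$,
\[
\log\cP_k(\epsilon)=n\log\epsilon+\gamma_k\log\Lambda(S/k)+O(k).
\]
The same holds for $\cP_k^{\rm ex}(\epsilon)$ with $\gamma_k$ replaced by $\lceil k/2\rceil(1-V^{-2})$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{RemNine}
One switch already gains an unbounded factor, with $\gamma_1=1-V^{-2}$. For two switches the best schedule is $(r_1,\sqrt{r_1r_2},r_2)$, and $\gamma_2=2(1-V^{-1})$ exceeds the extremal value for every $V>1$. By~\eqref{Gamma}, $\gamma_k/k\to\max_j g(j)/(j+1)$. Since $g$ is concave, $j=1$ is a maximizer if and only if $g(2)/3\leq g(1)/2$, which is equivalent to $V\leq3$.
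\end{remark}

For budgets of order $S$ and larger I need some special functions. For $0<\beta<\nu$ and $z>0$ let
\begin{equation}\label{Phi}
\phi^-_\beta(z):=\int_0^1e^{-zt/r_1}t^{\beta-1}(1-t)^{\nu-\beta-1}dt,\qquad
\phi^+_\beta(z):=\int_1^\infty e^{-zt/r_2}t^{\beta-1}(t-1)^{\nu-\beta-1}dt,
\end{equation}
and for $b>0$ put
\begin{equation}\label{DefE}
F_\beta:=\frac{d}{dz}\log\frac{\phi_\beta^+}{\phi_\beta^-},\qquad J(\beta):=\int_0^\infty\big(F_\beta(z)\big)_+dz,\qquad
\cE(b):=\max_{0<\beta<\nu}\Big\{\beta-\frac b2J(\beta)\Big\}.
\end{equation}
By Lemma~\ref{LemBand}, there is a smallest $\alpha\in(0,\nu)$ for which $F_\alpha$ has a zero, this zero $\fc$ is unique, and the following constants are positive:
\[
A:=\partial_\beta F_\beta(\fc)\big|_{\beta=\alpha},\qquad B:=\frac{\Delta\,\alpha(\alpha+1-\nu)}{\fc^2},\qquad\text{where }\ \Delta:=\frac1{r_1}-\frac1{r_2}.
\]

\begin{theorem}\label{ThmLarge}
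For every $b_0>0$, uniformly over small $\epsilon$ and $k\geq b_0S$,
\[
\log\cP_k^{\rm ex}(\epsilon)=-S\,\cE(k/S)+O\big(1+S^{5/2}k^{-2}\big).
\]
There is a $b_*<\infty$ such that the same formula holds for $\cP_k(\epsilon)$ when $k\geq b_*S$. Moreover, $\cP_\infty(\epsilon)\asymp e^{-\alpha S}$, and
\begin{equation}\label{Expand}
\cE(b)-\alpha\sim\frac{B}{6A^3b^2}\qquad\text{as }b\to\infty.
\end{equation}
\end{theorem}

\begin{corollary}\label{Cor}
\begin{enumerate}
\item For a budget $k=k(\epsilon)$, the ratio $\cP_k(\epsilon)/\cP_\infty(\epsilon)$ stays bounded away from zero as $\epsilon\searrow 0$ if and only if $\liminf k/(\log\frac1\epsilon)^{3/2}>0$.
\item Suppose that $r_2/r_1>9$. For every sufficiently small $b>0$ there is a $c>0$ such that $\cP^{\rm ex}_{\lfloor bS\rfloor}(\epsilon)\leq\epsilon^c\,\cP_{\lfloor bS\rfloor}(\epsilon)$ for all small $\epsilon$.
\end{enumerate}
\end{corollary}

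I do not determine the exact exponent of $\cP_{\lfloor bS\rfloor}$ for $0<b<b_*$. For small $b$, Theorem~\ref{ThmSmall} gives it up to $O(b)$, while the gain over a constant rate is of order $b\log\frac1b$.

\subsection{Further discussion}

The order of $\cP_\infty$ is known for integer $n$, and it appears above only as a benchmark. McNamara~\cite{McNamara} studied the optimal exponent for $n=1$. Analytically it is the anomalous exponent of the Barenblatt equation, treated by Kamin, Peletier and V\'azquez~\cite{KPV}. Armstrong and Trokhimtchouk~\cite{AT} extended that theory to homogeneous fully nonlinear equations, and Armstrong and Zeitouni~\cite{AZ} obtained two-sided bounds with the same exponents for controlled discrete martingales. Alexander~\cite{Alexander} and Gurel-Gurevich, Peres and Zeitouni~\cite{GPZ} localize random walks using, among other devices, one fast and one slow phase on each of logarithmically many scales. Their constructions are the closest precedent I know for working with few switches, but they do not optimize under a switching constraint.

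Several ideas below come from other control problems. When switches carry a cost, it is classical that a single cut-off opens into a hysteresis band; see Chernoff and Petkau~\cite{CP} and Dalang and Vinckenbosch~\cite{DV}. A small cost produces a band whose width is of the order of the cube root of the cost, as in Dixit~\cite{Dixit}. That scaling lies behind~\eqref{Expand}, with $J/2$ acting as the cost. The moving thresholds used for fixed $k$ resemble those for optimal stopping of heavy-tailed independent variables~\cite{KK}. The passage to a stationary process and the pasting of two explicit eigenfunctions follow~\cite{Clark}.

Here is the intuition for Theorem~\ref{ThmSmall}. Under a constant rate $a$, condition the process to arrive at the origin. On a logarithmic clock, $U=\mathbf x_t^2/(2a(T-t))$ is then recurrent with a Gamma invariant law, and its largest value over a period $S$ is about $\log\Lambda(S)$. Switching to a rate $a'>a$ multiplies the chance of success by a factor of order $e^{(1-a/a')U}$. A well-timed increase is therefore worth $\Lambda(S)^{1-a/a'}$. A decrease is worth only a bounded factor, but it makes room for further increases.

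The article is arranged as follows:
\begin{itemize}
\item Section 2 rewrites the problem for a stationary dynamics with horizon $S$.
\item Section 3 estimates the value of a switch when switches are rare.
\item Section 4 treats frequent switching, where hysteresis gives the optimal exponent.
\item Section 5 contains the proofs of the theorems and the corollary.
\end{itemize}
Throughout, $c$ and $C$ denote positive constants that may depend on $n,r_1,r_2,y,T$ and on any parameter declared fixed.

\section{The stationary dynamics with a finite horizon}

Introduce the variables
\[
s:=\log\frac{T+\epsilon^2}{T+\epsilon^2-t}\in[0,S],\qquad Z_s:=\frac{\mathbf x_t^2}{2(T+\epsilon^2-t)},
\]
and from now on index the rate by $s$. Equation~\eqref{SDE} is equivalent to
\begin{equation}\label{Z}
dZ_s=(\nu D_s+Z_s)\,ds+\sqrt{2D_sZ_s}\,d\mathbf B'_s,\qquad Z_0=\frac{y^2}{2(T+\epsilon^2)},
\end{equation}
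for a Brownian motion $\mathbf B'$. The target event becomes $\mathcal H:=\{Z_S\leq\frac12\}$, and $e^{-\nu S}\sim(\epsilon^2/T)^\nu$. Write $s_1<s_2<\cdots$ for the switching times and $N_s$ for the number of switches up to time $s$. The successive values of $D$ form the \emph{realized schedule}, whose numbers $p_i$ are defined by~\eqref{Sched}.

Put $U_s:=Z_s/D_s$. A switch from $a$ to $a'$ multiplies $U$ by $a/a'$. Between switches, It\^o's formula shows that for smooth $H$,
\begin{equation}\label{Ito}
e^{\nu s-U_s}H(s,U_s)\quad\text{has drift}\quad e^{\nu s-U_s}\big(\partial_sH+\mathcal KH\big)(s,U_s),\qquad \mathcal K:=u\partial_u^2+(\nu-u)\partial_u.
\end{equation}
In particular, $e^{\nu s-U_s}$ is a martingale while the rate is constant.

\begin{lemma}\label{LemConst}
Suppose that $D\equiv a$ and $U_0=u$. For $\sigma>0$ put $\zeta:=\frac1{2a(e^\sigma-1)}$ and $\tilde u:=\frac{u}{1-e^{-\sigma}}$. Then
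\[
\frac{\zeta^\nu}{\Gamma(\nu+1)}e^{-\tilde u-\zeta}\leq\PP\big[Z_\sigma\leq\tfrac12\big]\leq\frac{\zeta^\nu}{\Gamma(\nu+1)}e^{-(1-\zeta)\tilde u}.
\]
\end{lemma}

\begin{proof}
By the transition law of the squared Bessel process~\cite[Ch.~XI]{RY}, $U_\sigma/(e^\sigma-1)$ is a Gamma variable with shape $\nu+\Pi$, where $\Pi$ is Poisson with mean $\tilde u$. We need the probability that it is at most $\zeta$. The term $\Pi=0$ gives the lower bound. Given $\Pi=j$, the probability is at most $\zeta^{\nu+j}/\Gamma(\nu+1)$, and summing over $j$ gives the upper bound.
\end{proof}

\section{Analysis of rare switches}

\begin{lemma}\label{LemRamp}
For $k\geq1$, every maximizer of $\gamma$ is a concatenation of ramps, each with at least one step, and~\eqref{Gamma} holds. The lengths of these ramps are bounded in terms of $V$ alone. With $\gamma_0:=0$, the sequence $\gamma_k$ is strictly increasing.
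\end{lemma}

\begin{proof}
The function $g(j)=\int_0^{2\log V}e^{-v/j}dv$, with $g(0):=0$, increases strictly to $2\log V$. Split a schedule into maximal strictly increasing runs with $j_l\geq0$ steps, so that $\sum(j_l+1)=k+1$. By the arithmetic-geometric mean inequality, a run with $j\geq1$ steps contributes at most $g(j)$ to $\gamma$, with equality only for the ramp. A run with no steps is wasteful, since it can be deleted and another run replaced by a ramp with one more step. This proves the first sentence. Lengthening a ramp also shows that $\gamma_{k+1}>\gamma_k$. Finally, a very long ramp contributes less than $2\log V$, whereas two ramps of about half its length contribute nearly $4\log V$.
\end{proof}

Both the upper and the lower bounds come from one family of test functions. For $|\mu|\leq\frac12\min(1,\nu)$ and $\lambda\geq0$ define
\[
h_\mu(u):=\sum_{j\geq1}c_j\frac{u^j}{j!},\qquad c_j:=\frac{\Gamma(\nu)\Gamma(j+\mu)}{\Gamma(1+\mu)\Gamma(j+\nu)},\qquad w_{\lambda,\mu}(u):=e^{-u}\big(1+\lambda h_\mu(u)\big).
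\]
Since $c_1=1/\nu$ and $(j+\nu)c_{j+1}=(j+\mu)c_j$, we have $\mathcal Kh_\mu=1+\mu h_\mu$.

\begin{lemma}\label{LemDrift}
Let $f>0$ be a nonincreasing $C^2$ function with $|f''|\leq|\mu f'|$, and let $\lambda(s):=-f'(s)/f(s)$. Between switches, the process
\[
\Phi_s:=e^{\nu s}f(s)\,w_{\lambda(s),\mu}(U_s)
\]
is a local supermartingale if $\mu<0$, and a local submartingale if $\mu>0$.
\end{lemma}

\begin{proof}
Apply~\eqref{Ito} to $H=f-f'h_\mu$, for which $\partial_sH+\mathcal KH=-(f''+\mu f')h_\mu$.
\end{proof}

The next lemma controls the jump of $\Phi$ at a switch.

\begin{lemma}\label{LemJump}
If $\lambda\leq\nu$, then $w_{\lambda,\mu}$ is nonincreasing and $0\leq w_{\lambda,\mu}(u)-e^{-u}\leq\lambda/\nu$. For $0<p\leq1-V^{-2}$ and $q:=1-p$, put
\[
G_\lambda(p):=q^qp^p\Lambda(1/\lambda)^p,\qquad u^*_\lambda:=\log\Big(\frac pq\Lambda(1/\lambda)\Big).
\]
The following hold as $\lambda\searrow0$, uniformly over $|\mu|\leq\sqrt\lambda$.
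\begin{enumerate}
\item Uniformly in $p$ and $u\geq0$, $\ w_{\lambda,\mu}(qu)\leq\big[(1+o(1))G_\lambda(p)+C\big]w_{\lambda,\mu}(u)$.
\item For fixed $p$, $\ w_{\lambda,\mu}(u^*_\lambda)\sim e^{-u^*_\lambda}/q=e^{-qu^*_\lambda}/G_\lambda(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w_{\lambda,\mu}$ and $\chi(u):=e^{-u}h_\mu(u)$. The value $w(u)$ is the average of the sequence $1,\lambda c_1,\lambda c_2,\dots$ against the Poisson law with mean $u$. This sequence is nonincreasing when $\lambda\leq\nu$, and $c_j\leq 1/\nu$. This gives the first assertion. Stirling's formula and the concentration of the Poisson law give, uniformly in $\mu$,
\begin{equation}\label{Chi}
\chi(u)\sim\frac{\Gamma(\nu)}{\Gamma(1+\mu)}u^{\mu-\nu}\qquad\text{as }u\to\infty.
\end{equation}
Hence $\chi(u)\asymp u(1+u)^{\mu-\nu-1}$ on $(0,\infty)$, and so $\chi(qu)\leq C\chi(u)$.

Let $L:=\log(1/\lambda)$ and $\Lambda:=\Lambda(1/\lambda)$. Since $\mu\log L\to0$, formula~\eqref{Chi} gives $\lambda\chi(u)\sim1/\Lambda$ whenever $u\sim L$. Part (2) follows, because $e^{-u^*_\lambda}+1/\Lambda=e^{-u^*_\lambda}/q$.

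For part (1) it remains to show that $e^{-qu}\leq(1+o(1))G_\lambda(p)w(u)$. Put $u_1:=L+\sqrt L$. For $u\leq u_1$,
\[
(1+o(1))\,w(u)\geq e^{-u}+\frac1\Lambda\geq\Big(\frac{e^{-u}}q\Big)^q\Big(\frac1{p\Lambda}\Big)^p=\frac{e^{-qu}}{G_\lambda(p)}.
\]
The first inequality holds on $[0,L/2]$ because $1/\Lambda=o(e^{-u})$ there, and on $[L/2,u_1]$ by~\eqref{Chi}. The second is the weighted arithmetic-geometric mean inequality. For $u\geq u_1$ the function $u^{\nu-\mu}e^{-qu}$ decreases, so~\eqref{Chi} gives
\[
\frac{e^{-qu}}{w(u)}\leq(1+o(1))\Lambda e^{-qu_1}=(1+o(1))\Lambda^p\big(\Lambda e^{-u_1}\big)^q=o(\Lambda^p).
\]
This suffices since $q^qp^p\geq\frac12$.
\end{proof}

The following bound charges each switch according to its size and its time, so it applies to schedules that are chosen adaptively.

\begin{proposition}\label{PropWeight}
There are $\lambda_0>0$ and $C_0\geq1$ with the following property. Let $f$ and $\mu<0$ be as in Lemma~\ref{LemDrift}, with $f(0)=1$ and $\mu^2\leq\lambda(s)\leq\lambda_0$ on $[0,S]$. Then every strategy with a bounded number of switches satisfies
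\[
\E\Big[1_{\mathcal H}\prod_{i=1}^{N_S}C_0^{-1}\Lambda\big(1/\lambda(s_i)\big)^{-p_i}\Big]\leq\frac{Ce^{-\nu S}}{f(S)}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{LemJump}, a decrease of the rate does not increase $\Phi$, and an increase multiplies $\Phi$ by at most $C_0\Lambda(1/\lambda(s_i))^{p_i}$. Thus $\Phi_s\prod_{i\leq N_s}C_0^{-1}\Lambda(1/\lambda(s_i))^{-p_i}$ is a nonnegative supermartingale. It starts at a value at most one, and $\Phi_S\geq e^{\nu S}f(S)e^{-1/(2r_1)}$ on $\mathcal H$.
\end{proof}

In the lower bound, $S$ is an arbitrary horizon for~\eqref{Z} and the initial point may vary.

\begin{proposition}\label{PropLower}
Fix $\rho,\vartheta\in(0,1)$ and a schedule $\ba=(a_0,\dots,a_j)$ with distinct consecutive entries. For all large $S$ and all $0\leq u\leq\vartheta\log S$, there is a strategy starting from $Z_0=a_0u$ at rate $a_0$, with at most $j$ switches, such that
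\[
\PP[\mathcal H]\geq\rho\,\frac{K(\ba)}{(2a_j)^\nu\Gamma(\nu+1)}\,e^{-\nu S-u}\Lambda(S)^{\gamma(\ba)}.
\]
\end{proposition}

\begin{proof}
I use induction on $j$. The strategies are concatenations of explicit hitting rules, so they depend measurably on $S$ and $u$. An immediate switch is allowed and is counted. The case $j=0$ follows from Lemma~\ref{LemConst}. For $j\geq1$ let $\ba':=(a_1,\dots,a_j)$, and fix a small $\delta>0$. After the first switch I use the strategy for $\ba'$ with $\rho=1-\delta$. If the first switch is not triggered, the rate stays at $a_0$.

\medskip\noindent(i). Suppose that $a_1<a_0$. Let $\tau$ be the first time that $U\leq\delta$, and switch at $\tau$ if $\tau\leq\sqrt S$. On $[\delta,\infty)$, the function
\[
\ell(u):=\int_\delta^udx\,x^{-\nu}e^x\int_x^\infty dt\,t^{\nu-1}e^{-t}
\]
satisfies $\mathcal K\ell=-1$ and $0\leq\ell(u)\leq Cu$. By~\eqref{Ito}, $e^{\nu s-U_s}(\ell(U_s)+s)$ is a nonnegative local martingale until time $\tau$. Hence the event $\tau>\sqrt S$ contributes at most $Cue^{-u}/\sqrt S$ to the mean of the martingale $e^{\nu s-U_s}$ stopped at $\tau\wedge\sqrt S$. Therefore
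\[
\E\big[e^{\nu\tau};\,\tau\leq\sqrt S\big]\geq(1-o(1))e^{-u}.
\]
After the switch, $U\leq V^2\delta$. The schedules $\ba$ and $\ba'$ have the same $K$ and $\gamma$, so the induction hypothesis gives the claim with $(1-\delta)e^{-V^2\delta}-o(1)$ in place of $\rho$.

\medskip\noindent(ii). Suppose that $a_1>a_0$. Put $p:=p_1$, $q:=1-p$, $\theta:=\gamma(\ba)$, $x(s):=1-s/S$ and $\bar s:=(1-\delta)S$. On $[0,\bar s]$, apply Lemma~\ref{LemDrift} with
\[
f=x^\theta,\qquad\lambda(s)=\frac{\theta}{Sx(s)},\qquad\mu=S^{-3/4}.
\]
Let $\tau$ be the first time that $U_s=u^*_{\lambda(s)}$, and switch at $\tau$ if $\tau\leq\bar s$. This threshold is $(1+o(1))\log S$, so $U$ starts below it. Evaluating $U$ and $\Phi$ just before the switch, the bounded submartingale $\Phi$ gives $e^{-u}\leq\E[\Phi_{\tau\wedge\bar s}]$.

The function $e^uw_{\lambda,\mu}(u)$ is increasing. By part (2) of Lemma~\ref{LemJump}, it is therefore at most $2V^2$ below the threshold. It follows that $\E[\Phi_{\bar s};\tau>\bar s]\leq2V^2\delta^\theta e^{-u}$. On $\{\tau\leq\bar s\}$, use part (2) again, together with $\Lambda(1/\lambda(s))\sim\Lambda(S)x(s)/\theta$. This yields
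\[
\E\big[e^{\nu\tau-qU_\tau}x(\tau)^{\theta-p};\,\tau\leq\bar s\big]\geq\big(1-2V^2\delta^\theta-o(1)\big)\,q^q\Big(\frac p\theta\Big)^p\Lambda(S)^pe^{-u}.
\]
After the switch the state is $qU_\tau\leq\frac{1+q}2\log(S-\tau)$, so the induction hypothesis applies. We have $\Lambda(S-\tau)\sim\Lambda(S)x(\tau)$, $\gamma(\ba')=\theta-p$ and $K(\ba)=q^q(p/\theta)^pK(\ba')$. The claim follows with $(1-\delta)(1-2V^2\delta^\theta)-o(1)$ in place of $\rho$.

\medskip In both cases it remains only to take $\delta$ small.
\end{proof}

\section{The hysteresis strategies}

The generator of~\eqref{Z} at rate $a$ is $\mathcal A_a:=a(z\partial_z^2+\nu\partial_z)+z\partial_z$. For a given $\beta$,
\[
(\mathcal A_a+\beta)e^v=ae^v\cN_av,\qquad\text{where}\quad\cN_av:=z\big(v''+(v')^2\big)+\nu v'+\frac{zv'+\beta}a.
\]
Put $r_-:=r_1$ and $r_+:=r_2$. Applying $\mathcal A_{r_\pm}+\beta$ to the integrands in~\eqref{Phi} gives, up to sign, the $t$-derivative of $e^{-zt/r_\pm}t^\beta|1-t|^{\nu-\beta}$. Hence $(\mathcal A_{r_\pm}+\beta)\phi^\pm_\beta=0$. In terms of $v_\pm:=\log\phi_\beta^\pm$ and $Q_\pm:=-zv_\pm'$, this gives
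\begin{equation}\label{Riccati}
Q_\pm'=\frac{Q_\pm(Q_\pm+1-\nu)}z-\frac{Q_\pm-\beta}{r_\pm},\qquad\qquad\cN_av_\pm=(\beta-Q_\pm)\Big(\frac1a-\frac1{r_\pm}\Big).
\end{equation}
The set $I_\beta:=\{z>0:F_\beta(z)\geq0\}$ will be the hysteresis band.

\begin{lemma}\label{LemBand}
\begin{enumerate}
\item We have $\partial_\beta F_\beta>0$. There is an $\alpha\in((\nu-1)_+,\nu)$ such that $I_\beta$ is nonempty exactly when $\beta\geq\alpha$.
\item For $\beta\geq\alpha$, the set $I_\beta$ is a compact interval $[\fc_-,\fc_+]$, and $F_\beta$ vanishes exactly at its endpoints. Also $Q_-\leq\beta$ on $(0,\fc_-]$ and $Q_+\geq\beta$ on $[\fc_+,\infty)$. For $\beta=\alpha$ the interval is a point $\fc$, at which $Q_\pm=\alpha$ and $Q_\pm'>0$.
\item Let $d:=\sqrt{2A(\beta-\alpha)/B}$. As $\beta\searrow\alpha$, we have $\fc_\pm-\fc\sim\pm d$ and $J(\beta)\sim\frac23Bd^3$.
\item The maximum in~\eqref{DefE} is attained. Each maximizer satisfies $\beta>\alpha$ and $\int_{I_\beta}\partial_\beta F_\beta\,dz=2/b$. For $b$ bounded away from zero, the maximizers stay in a compact subset of $[\alpha,\nu)$ and satisfy $J(\beta)\leq Cb^{-3}$. They tend to $\alpha$ as $b\to\infty$, and~\eqref{Expand} holds.
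\end{enumerate}
\end{lemma}

\begin{proof}
Part (1): Normalize the integrands in~\eqref{Phi} to probability densities in $t$, with means $m_\pm$. Then $Q_\pm=zm_\pm/r_\pm$ and $F_\beta=m_-/r_1-m_+/r_2$. The derivative $\partial_\beta m_\pm$ is the covariance of $t$ with $\log(t/|1-t|)$. It is positive for $m_-$ and negative for $m_+$, so $\partial_\beta F_\beta>0$.

We have $m_-\leq\beta/\nu$ and $m_+>1$. Also $m_-\to0$ as $z\to\infty$, and $m_+\to\infty$ as $z\to0$ because $\int^\infty t^{\nu-1}dt=\infty$. Thus the sets $I_\beta$ are compact in $(0,\infty)$, increase with $\beta$, and are empty for $\beta\leq\nu V^{-2}$. As $\beta\nearrow\nu$, both densities concentrate at $t=1$, so $F_\beta\to\Delta>0$ pointwise. By compactness there is a smallest $\alpha\in(0,\nu)$ with $I_\alpha\neq\emptyset$, and by continuity $F_\alpha\leq0$.

If $\nu>1$ and $\beta=\nu-1$, then the constant $\nu-1$ solves both Riccati equations in~\eqref{Riccati}. Since $Q_-(0+)=0$ and $Q_+(\infty)=\infty$, uniqueness of solutions forces $Q_-<\nu-1<Q_+$. Hence $F_{\nu-1}<0$ and $\alpha>\nu-1$.

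\medskip\noindent Part (2): Wherever $Q_\pm=\beta$, we have $Q'_\pm=\beta(\beta+1-\nu)/z>0$. So $Q_\pm-\beta$ has at most one zero, and crosses it upward. Subtracting the two Riccati equations and using $zF_\beta=Q_--Q_+$ gives
\begin{equation}\label{Unimodal}
(WzF_\beta)'=-\Delta\,W\,(Q_+-\beta),
\end{equation}
where $W>0$ solves $W'/W=1/r_1-(Q_-+Q_++1-\nu)/z$. The function $WzF_\beta$ is negative near $0$ and $\infty$ and is nonnegative somewhere, so it is not monotone. Thus $Q_+-\beta$ has a zero $z_\beta$, and $WzF_\beta$ increases strictly before $z_\beta$ and decreases strictly afterward.

It follows that $I_\beta$ is an interval containing $z_\beta$. We have $Q_-=Q_+\leq\beta$ at $\fc_-$ and $Q_+\geq\beta$ at $\fc_+$, and the stated inequalities follow from the crossing property. For $\beta=\alpha$ the maximum of $WzF_\alpha$ is zero, so $I_\alpha=\{z_\alpha\}$.

\medskip\noindent Part (3): We have $F_\alpha(\fc)=F'_\alpha(\fc)=0$, and differentiating~\eqref{Unimodal} gives $F''_\alpha(\fc)=-B$. The intervals $I_\beta$ shrink to $\fc$, and near $(\alpha,\fc)$,
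\[
F_\beta(z)=(A+o(1))(\beta-\alpha)-\tfrac12(B+o(1))(z-\fc)^2.
\]
Both claims follow.

\medskip\noindent Part (4): The function $J$ is continuous, vanishes on $(0,\alpha]$, and increases strictly afterward. It tends to infinity as $\beta\nearrow\nu$ by monotone convergence. So maximizers exist and satisfy $J(\beta)\leq2\nu/b$. This gives the compactness and the convergence to $\alpha$. They exceed $\alpha$ because $J(\beta)=o(\beta-\alpha)$.

Since $F_\beta$ has only two zeros, dominated convergence gives $J'(\beta)=\int_{I_\beta}\partial_\beta F_\beta\,dz$. This equals $2/b$ at a maximizer, and it is asymptotic to $2Ad$ as $\beta\searrow\alpha$. Therefore $d\sim1/(Ab)$, $J(\beta)=O(b^{-3})$, and
\[
\cE(b)-\alpha=\frac{Bd^2}{2A}-(1+o(1))\frac{bBd^3}3\sim\frac B{6A^3b^2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{PropUpper}
We have $\cP_\infty(\epsilon)\leq Ce^{-\alpha S}$. Uniformly over $k$, and over $\beta$ in compact subsets of $[\alpha,\nu)$,
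\[
\cP^{\rm ex}_k(\epsilon)\leq Ce^{-\beta S+kJ(\beta)/2}.
\]
For $\beta>\alpha$ sufficiently close to $\alpha$, the same bound holds for $\cP_k(\epsilon)$.
\end{proposition}

\begin{proof}
For each allowed rate $a$, I construct a $C^1$, piecewise smooth function $v_a$ on $[0,\infty)$ such that
\begin{equation}\label{Verify}
\cN_av_a\leq0\quad\text{a.e.},\qquad\qquad|v_a-v_{a'}|\leq J/2,
\end{equation}
where $J=J(\beta)$. These functions will be bounded on compact sets, uniformly in $a$ and $\beta$. By the It\^o--Tanaka formula, $\exp(\beta s+v_{D_s}(Z_s)-N_sJ/2)$ is then a supermartingale, and the bounds follow by evaluating it on $\mathcal H$.

\medskip\noindent(i). \emph{Extreme rates.} Define
\[
v_{r_1}':=\begin{cases}v_-'&z\leq\fc_+,\\v_+'&z>\fc_+,\end{cases}\qquad\qquad
v_{r_2}':=\begin{cases}v_-'&z\leq\fc_-,\\v_+'&z>\fc_-,\end{cases}
\]
with $v_{r_1}(0)=0$ and $v_{r_2}(0)=-J/2$. These derivatives are continuous, and $v_{r_2}'-v_{r_1}'=(F_\beta)_+$. Hence $|v_{r_2}-v_{r_1}|\leq J/2$. By~\eqref{Riccati} and Lemma~\ref{LemBand}, both $\cN_{r_i}v_{r_i}$ are nonpositive, and
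\[
\Sigma:=\cN_{r_1}v_{r_1}+\cN_{r_2}v_{r_2}=-\Delta\big(|Q_--\beta|1_{z<\fc_-}+|Q_+-\beta|1_{z>\fc_+}\big).
\]
This proves the bound for $\cP_k^{\rm ex}$. When $\beta=\alpha$, the two functions coincide with a single $v$, and $\cN_av\leq0$ for every $a\in[r_1,r_2]$ by~\eqref{Riccati}. Then $e^{\alpha s+v(Z_s)}$ is a supermartingale under every strategy, which proves the bound for $\cP_\infty$.

\medskip\noindent(ii). \emph{Intermediate rates.} Write $\frac1a=\frac\omega{r_1}+\frac{1-\omega}{r_2}$ with $\omega\in[0,1]$, and let $\bar v:=\omega v_{r_1}+(1-\omega)v_{r_2}$. Direct expansion gives
\begin{align*}
\cN_a\bar v&=\omega\cN_{r_1}v_{r_1}+(1-\omega)\cN_{r_2}v_{r_2}+\omega(1-\omega)\,z(F_\beta)_+(\Delta-F_\beta)\\
&\leq\omega(1-\omega)\big(\Sigma+Cd^21_{I_\beta}\big)
\end{align*}
for small $d$. The error inside the band can be removed by a small bump. Fix a smooth $\psi$ supported in $[-3,3]$ with $\psi''=-1$ on $[-2,2]$, and put
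\[
\xi(z):=d^{7/2}\psi\Big(\frac{z-\fc}d\Big),\qquad v_a:=\bar v+\omega(1-\omega)\xi.
\]
Since $\xi'=O(d^{5/2})$,
\[
\cN_av_a\leq\omega(1-\omega)\big(\Sigma+Cd^21_{I_\beta}+z\xi''+Cd^{5/2}1_{|z-\fc|\leq3d}\big).
\]
On $I_\beta$ we have $\xi''=-d^{3/2}$, which dominates the positive terms. If $z\notin I_\beta$ and $|z-\fc|\leq3d$, then $|z-\fc|\geq d/2$. There $\Sigma\leq-cd$, by part (2) of Lemma~\ref{LemBand} and $\beta-\alpha=O(d^2)$, and this dominates the other terms, which are $O(d^{3/2})$. Elsewhere only $\Sigma$ remains. Hence $\cN_av_a\leq0$ for small $d$.

For the second condition in~\eqref{Verify}, fix $z$ and note that $\partial_\omega v_a=v_{r_1}-v_{r_2}+(1-2\omega)\xi$. If $|v_{r_1}-v_{r_2}|\geq|\xi|$, then $v_a$ is monotone in $\omega$, so its oscillation is at most $J/2$. Otherwise its oscillation is at most $2|\xi|=O(d^{7/2})$, which is smaller than $J/2\asymp d^3$.
\end{proof}

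\begin{remark}
For $n<2$, the function $e^{v(x^2/2)}$ from step (i) is a positive eigenfunction, with eigenvalue $-2\alpha$, of the operator in~\cite{Clark} with cut-off $\sqrt{2\fc}$. Together with the bound on $\cP_\infty$, this identifies $2\alpha$ with Clark's exponent $n-\eta(n,V)$. The identification is not used in the proofs.
\end{remark}

\begin{proposition}\label{PropHyst}
Fix $b_0>0$. For all large $S$ and all $k\geq b_0S$,
\[
\log\cP_k^{\rm ex}(\epsilon)\geq-S\,\cE(k/S)-C\big(1+S^{5/2}k^{-2}\big).
\]
\end{proposition}

\begin{proof}
Let $\sigma:=S-1$ and $\delta:=\sigma^{-1/2}$. Define $b$ by $k=b\sigma(1+L\delta)$, where the constant $L$ is chosen below. For large $S$ we have $b\geq b_0/2$. Let $\beta$ be a maximizer for $\cE(b)$, with band $[\fc_-,\fc_+]$.

Consider the strategy that runs at rate $r_1$ until $Z$ rises to $\fc_+$, then at rate $r_2$ until $Z$ falls to $\fc_-$, and so on. It starts with $r_1$ if $Z_0<\fc_+$, and with $r_2$ otherwise. For the moment it has no budget. Its switches do not accumulate, by continuity of $Z$.

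Keeping this band fixed, define for $\beta'\in[\beta-\delta,\beta+\delta]$
\[
j(\beta'):=\int_{\fc_-}^{\fc_+}F_{\beta'}\,dz,\qquad\Psi_{\beta'}(z,r_1):=\phi^-_{\beta'}(z),\qquad
\Psi_{\beta'}(z,r_2):=\phi^+_{\beta'}(z)\Big(\frac{\phi^-_{\beta'}(\fc_-)\phi^-_{\beta'}(\fc_+)}{\phi^+_{\beta'}(\fc_-)\phi^+_{\beta'}(\fc_+)}\Big)^{1/2}.
\]
Every switch multiplies $\Psi_{\beta'}(Z_s,D_s)$ by exactly $e^{j(\beta')/2}$. Therefore
\[
M^{\beta'}_s:=e^{\beta's-N_sj(\beta')/2}\,\Psi_{\beta'}(Z_s,D_s)
\]
is a continuous positive local martingale. For $\beta'=\beta$ it is bounded on $[0,\sigma]$, because $j(\beta)=J(\beta)>0$ and $Z\geq\fc_-$ at rate $r_2$. So $d\widehat\PP:=(M^\beta_\sigma/M^\beta_0)\,d\PP$ is a probability measure. By Lemma~\ref{LemBand}, $\beta'$ and $\fc_\pm$ stay in compact subsets of $(0,\nu)$ and $(0,\infty)$. In particular, $\Psi_{\beta'}(Z_s,D_s)\asymp1$ whenever $Z_s$ is bounded. I next locate $Z_\sigma$ and $N_\sigma$ under $\widehat\PP$.

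\medskip\noindent(i). The drift of $Z_sM_s^\beta$ is
\[
M^\beta_s\big(\nu D_s+Z_s+2D_sZ_s\,\partial_z\log\Psi_\beta\big)\leq M^\beta_s(C-Z_s).
\]
Here I used $v_+'\leq-1/r_2$ at rate $r_2$, and $v_-'\leq0$ and $Z\leq\fc_+$ at rate $r_1$. Thus $e^s(Z_s-C)M^\beta_s$ is a local supermartingale bounded below, and the $\widehat\PP$-mean of $Z_\sigma$ is at most $\max(C,Z_0)$. Choose a constant $z_1$ with $\widehat\PP[Z_\sigma>z_1]\leq\frac14$.

\medskip\noindent(ii). The function $j$ is increasing, and $j'(\beta)=2/b$. Also $|j''|\leq C(\fc_+-\fc_-)\leq Cj'(\beta)$, since $\partial_\beta F_\beta$ is bounded away from zero on compact sets. Hence $\frac12|j(\beta\pm\delta)-j(\beta)|=(\delta+O(\delta^2))/b$. On the event $\{Z_\sigma\leq z_1,\ N_\sigma>k\}$,
\[
\frac{M^\beta_\sigma}{M_\sigma^{\beta-\delta}}\leq C\exp\big(\delta\sigma-\sigma(1+L\delta)(\delta-C\delta^2)\big)\leq Ce^{-L},
\]
provided that $L\delta\leq1$. On the event $\{Z_\sigma\leq z_1,\ N_\sigma<b\sigma(1-L\delta)\}$,
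\[
\frac{M^\beta_\sigma}{M_\sigma^{\beta+\delta}}\leq C\exp\big(-\delta\sigma+\sigma(1-L\delta)(\delta+C\delta^2)\big)\leq Ce^{-L}.
\]
These constants do not depend on $L$, and $\E[M_\sigma^{\beta\pm\delta}]\leq C$. Fix $L$ so that both events have $\widehat\PP$-probability at most $\frac18$.

\medskip Since $b\sigma(1-L\delta)\geq k(1-2L\delta)$, the event $\Omega:=\{Z_\sigma\leq z_1,\ k(1-2L\delta)\leq N_\sigma\leq k\}$ has $\widehat\PP[\Omega]\geq\frac12$. Undoing the change of measure gives
\[
\PP[\Omega]\geq c\exp\big(-\beta S+\tfrac k2J(\beta)-L\delta kJ(\beta)\big)\geq c\exp\big(-S\cE(k/S)-CS^{5/2}k^{-2}\big),
\]
by the definition of $\cE$ and the bound $J(\beta)\leq Cb^{-3}$. Now modify the strategy so that it stops switching after time $\sigma$ or after its $k$th switch. This changes nothing up to time $\sigma$ on $\Omega$. By Lemma~\ref{LemConst}, the last unit of time takes any $Z_\sigma\leq z_1$ to the target with probability at least $c$.
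\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of part (2) of Theorem~\ref{ThmSmall}]
If $k/S$ is bounded away from zero, then every term in the statement is $O(k)$, since $ce^{-\nu S}\leq\cP_k^{\rm ex}\leq\cP_k\leq1$. So assume that $\lambda:=k/S$ is small.

Apply Proposition~\ref{PropWeight} with $f(s)=e^{-\lambda s}$ and $\mu=-\lambda$. The realized schedule has $\sum p_i\leq\gamma_k$, and therefore
\[
\cP_k(\epsilon)\leq C(eC_0)^ke^{-\nu S}\Lambda(S/k)^{\gamma_k}.
\]
An extremal strategy raises its rate at most $\lceil k/2\rceil$ times, so in that case $\sum p_i\leq\lceil k/2\rceil g(1)$.

For the lower bound, take a maximizing schedule. It consists of $m\leq k$ ramps, drawn from a finite list that does not depend on $k$. Divide $[0,S]$ into $m$ equal periods, and in period $l$ use the strategy of Proposition~\ref{PropLower} for ramp $l$. Counting the resets to $r_1$ between periods, this takes at most $k$ switches. Starting from $Z\leq\max(\frac12,\frac{y^2}{2T})$, period $l$ ends with $Z\leq\frac12$ with probability at least $ce^{-\nu S/m}\Lambda(S/m)^{g(j_l)}$, where we may take $c\leq1$. Multiplying these bounds gives $\cP_k(\epsilon)\geq c^ke^{-\nu S}\Lambda(S/k)^{\gamma_k}$. For $\cP_k^{\rm ex}$, use $\lceil k/2\rceil$ ramps of one step each.
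\end{proof}

\begin{proof}[Proof of part (1) of Theorem~\ref{ThmSmall}]
Every maximizing schedule begins at $r_1$ and ends at $r_2$, so the lower bound is Proposition~\ref{PropLower}. For the upper bound put
\[
x(s):=1-\frac sS+\frac1{\log S},\qquad\mu:=-S^{-3/4}.
\]
All estimates below are uniform over strategies with at most $k$ switches.

Call a schedule with at most $k$ steps \emph{good} if $\gamma(\ba)\geq\gamma_k-(\log S)^{-1/2}$. By Lemma~\ref{LemRamp} and compactness, for large $S$ a good schedule has exactly $k$ steps and lies within $o(1)$ of one of the finitely many maximizers. Hence there is a $p_*>0$ such that each of its steps is either a decrease or has $p_i\geq p_*$, and $p_k\geq p_*$. Let $\mathcal G$ be the event that the realized schedule is good and $s_k\leq S-S/\log S$.

\medskip\noindent(i). \emph{The complement of $\mathcal G$ is negligible.} Take $f=\exp(2\sqrt{x}-2\sqrt{x(0)})$ in Proposition~\ref{PropWeight}. Then $\lambda=1/(S\sqrt x)$, $|f''/f'|=O(S^{-1}\log S)$ and $f(S)\geq e^{-2}$. Since $\Lambda(1/\lambda)\sim\Lambda(S)\sqrt x$, we get
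\[
\E\Big[1_{\mathcal H}\prod_{i\leq N_S}\Lambda(S)^{-p_i}x(s_i)^{-p_i/2}\Big]\leq Ce^{-\nu S}.
\]
Outside $\mathcal G$, the product is at least $c\Lambda(S)^{-\gamma_k}$ times
\[
\min\big\{\Lambda(S)^{(\log S)^{-1/2}},\ (\log S)^{p_*/2}\big\},
\]
which tends to infinity. Thus $\PP[\mathcal H\setminus\mathcal G]=o(e^{-\nu S}\Lambda(S)^{\gamma_k})$.

\medskip\noindent(ii). \emph{A sharp supermartingale.} Let $\theta_i:=\gamma_k-p_1-\dots-p_i\geq0$, which is known at time $s_i$, and let $s_0:=0$. For $s_i\leq s<s_{i+1}$ and $i<k$ define
\[
\Phi_s:=e^{\nu s}x(s)^{\theta_i}w_{\lambda_i(s),\mu}(U_s),\qquad\lambda_i(s):=\frac{\theta_i}{Sx(s)}.
\]
At time $s_k$ use the same formula with exponent $\theta_k$, but keep $\lambda_{k-1}$ in $w$, and then freeze $\Phi$. Set $\Phi$ to zero as soon as the rates used so far are not the beginning of a good schedule.

Between switches, $\Phi$ is a local supermartingale by Lemma~\ref{LemDrift}. It does not increase when the rate decreases. Suppose that switch $i$ is an increase which $\Phi$ survives. Then $\theta_{i-1}\geq p_i\geq p_*$, so $\mu^2\leq\lambda_{i-1}$ and $\Lambda(1/\lambda_{i-1})\sim\Lambda(S)x/\theta_{i-1}$. Also $w_{\lambda_i,\mu}\leq w_{\lambda_{i-1},\mu}$. By Lemma~\ref{LemJump}, the switch multiplies $\Phi$ by at most
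\[
(1+o(1))\,x(s_i)^{-p_i}G_{\lambda_{i-1}(s_i)}(p_i)=(1+o(1))R_i,\qquad R_i:=(1-p_i)^{1-p_i}\Big(\frac{p_i\Lambda(S)}{\theta_{i-1}}\Big)^{p_i}.
\]
The switching time has dropped out of $R_i$. Put $R_i:=1$ for decreases. Dividing $\Phi$ by the accumulated factors $(1+o(1))R_i$ gives a nonnegative supermartingale.

Good schedules start within $o(1)$ of $r_1$, so $\Phi_0\leq e^{-y^2/(2r_1T)}+o(1)$. On $\mathcal G$ we have $\theta_k\leq(\log S)^{-1/2}$. This gives $x(s_k)^{\theta_k}=1+o(1)$ and $\prod_iR_i\leq(K_k+o(1))\Lambda(S)^{\gamma_k}$. Writing $\lambda:=\lambda_{k-1}(s_k)$, we conclude that
\begin{equation}\label{Sharp}
\E\big[1_{\mathcal G}\,e^{\nu s_k}w_{\lambda,\mu}(U_{s_k})\big]\leq(K_k+o(1))\,e^{-y^2/(2r_1T)}\Lambda(S)^{\gamma_k}.
\end{equation}

\medskip\noindent(iii). \emph{The last stretch.} The event $\mathcal G$ is determined at time $s_k$. On it the budget is spent, and the rate remains equal to $r_2-o(1)$ for a time at least $S/\log S$. Lemma~\ref{LemConst} applies with $\zeta\leq Ce^{-S/\log S}$. Moreover, $e^{-(1-\zeta)u}\leq(1+o(1))w_{\lambda,\mu}(u)$ for all $u\geq0$. For $u\leq S$ this holds because $\zeta S\to0$, and for $u>S$ it follows from~\eqref{Chi} and $\lambda\geq p_*/(2S)$. So on $\mathcal G$, the conditional probability of $\mathcal H$ at time $s_k$ is at most
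\[
\frac{1+o(1)}{(2r_2)^\nu\Gamma(\nu+1)}\,e^{-\nu(S-s_k)}w_{\lambda,\mu}(U_{s_k}).
\]
Combining this with~\eqref{Sharp} and step (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLarge}]
The lower bounds for $\cP_k^{\rm ex}\leq\cP_k$ are Proposition~\ref{PropHyst}. For the upper bounds, use Proposition~\ref{PropUpper} with a maximizer $\beta$ for $\cE(k/S)$. By Lemma~\ref{LemBand}, this $\beta$ is close enough to $\alpha$ for the bound on $\cP_k$ once $k/S$ exceeds some $b_*$. The same lemma gives~\eqref{Expand}. Finally, the upper bound on $\cP_\infty$ is in Proposition~\ref{PropUpper}, and the matching lower bound follows by taking $k=\lceil S^2\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
If $k/S\to\infty$, then Theorem~\ref{ThmLarge} gives
\[
\log\frac{\cP_k(\epsilon)}{\cP_\infty(\epsilon)}=-\Big(\frac B{6A^3}+o(1)\Big)\frac{S^3}{k^2}+O(1).
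\]
This proves sufficiency in part (1). For necessity, pass to a sequence along which $k/S^{3/2}\to0$, and apply the display to the larger budget $\max(k,\lceil S^{5/4}\rceil)$.

For part (2), note that $\gamma_k\geq\lfloor(k+1)/3\rfloor g(2)$, and that $g(2)/3>g(1)/2$ when $V>3$. With $k=\lfloor bS\rfloor$ and $S$ large, part (2) of Theorem~\ref{ThmSmall} therefore gives
\[
\log\frac{\cP_k(\epsilon)}{\cP^{\rm ex}_k(\epsilon)}\geq k\big(c\log\Lambda(1/b)-C\big),
\]
where $c$ and $C$ do not depend on $b$. For small $b$ the right side is at least $k$, which is of order $\log\frac1\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alexander} K.~S. Alexander, \emph{Controlled random walk with a target site}, arXiv:1303.3655.

\bibitem{AT} S.~N. Armstrong and M.~Trokhimtchouk, \emph{Long-time asymptotics for fully nonlinear homogeneous parabolic equations}, Calc. Var. Partial Differential Equations \textbf{38} (2010), 521--540.

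\bibitem{AZ} S.~N. Armstrong and O.~Zeitouni, \emph{Local asymptotics for controlled martingales}, Ann. Appl. Probab. \textbf{26} (2016), 1467--1494.

\bibitem{CP} H.~Chernoff and A.~J. Petkau, \emph{Optimal control of a Brownian motion}, SIAM J. Appl. Math. \textbf{34} (1978), 717--731.

\bibitem{Clark} J.~T. Clark, \emph{Optimizing a variable-rate diffusion to hit an infinitesimal target at a set time}, arXiv:1307.3326.

\bibitem{DV} R.~C. Dalang and L.~Vinckenbosch, \emph{Optimal expulsion and optimal confinement of a Brownian particle with a switching cost}, Stochastic Process. Appl. \textbf{124} (2014), 4050--4079.

\bibitem{Dixit} A.~Dixit, \emph{Analytical approximations in models of hysteresis}, Rev. Econom. Stud. \textbf{58} (1991), 141--151.

\bibitem{GPZ} O.~Gurel-Gurevich, Y.~Peres and O.~Zeitouni, \emph{Localization for controlled random walks and martingales}, arXiv:1309.4512.

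\bibitem{KPV} S.~Kamin, L.~A. Peletier and J.~L. V\'azquez, \emph{On the Barenblatt equation of elasto-plastic filtration}, Indiana Univ. Math. J. \textbf{40} (1991), 1333--1362.

\bibitem{KK} D.~P. Kennedy and R.~P. Kertz, \emph{The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables}, Ann. Probab. \textbf{19} (1991), 329--341.

\bibitem{McNamara} J.~M. McNamara, \emph{A regularity condition on the transition probability measure of a diffusion process}, Stochastics \textbf{15} (1985), 161--182.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\end{thebibliography}

\end{document}
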